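\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\val}{val}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{On the complexity of stochastic stability\\ in network coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines when a stochastically stable equilibrium of a two-action network coordination game can be found efficiently.
Players revise one at a time, their thresholds come from a fixed finite set of rationals, and a mistake that loses $\ell$ has probability of order $\varepsilon^{\ell^\theta}$ for a fixed $\theta\geq0$.
Two cases are known to be easy: logit choice ($\theta=1$), and thresholds that all lie weakly on one side of one half.
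I show that every other case is PSPACE-hard, including uniform mistakes.
This is so on undirected networks of bounded degree with two types of player, even when the selected equilibrium is unique and is known to be one of two given candidates.
\end{abstract}

\section{Introduction}

A coordination game on a network can have very many equilibria.
The standard way to choose among them is to let players make rare mistakes and ask which equilibria are \emph{stochastically stable}.
In two situations there is an answer that covers every network.
Under logit choice, the stochastically stable equilibria maximise a potential function (Blume, 1993).
And if all players agree on which action is risk dominant, coordination on that action is stochastically stable under a wide range of mistake models (P\k{e}ski, 2010).
In this paper, I ask what can be said in the remaining situations.

The setting is the threshold model of Neary and Newton (2017).
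A mistake that loses $\ell$ units of payoff has probability of order $\varepsilon^{\ell^\theta}$.
Thus $\theta=0$ gives uniform mistakes, $\theta=1$ gives logit choice, and $\theta=2$ gives the exponents of probit choice.

My main result is that, within this family, the two known answers exhaust the tractable cases unless $\mathrm{P}=\mathrm{PSPACE}$.
Fix any $\theta\neq1$ and any rational thresholds $\gamma_B<\frac12<\gamma_A$, as in the language game of Neary (2012).
Then finding a stochastically stable equilibrium is PSPACE-hard, even on networks whose degree is bounded by a constant depending only on these three numbers.

This says more than that the computation is slow.
One might hope to characterise the selected equilibrium by a condition such as ``there is a group of players, every subgroup of which is sufficiently cohesive'', even if the condition were costly to check.
Unless PSPACE collapses to the polynomial hierarchy, no condition with a fixed number of such quantifiers can work.

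The difficulty comes from the mistakes.
Without them, best-response paths are short, and Neary (2026) shows that two phases of one-directional contagion locate the least and greatest reachable equilibria.
With them, a slowly changing group of players can wait while faster groups try out every alternative.
Nesting such groups makes the population evaluate a quantified Boolean formula.

This nesting needs influence that runs one way, whereas links in the threshold model run both ways.
The second ingredient is a device that creates one-way influence out of undirected links.
When $\theta<1$ it uses a few large mistakes, and when $\theta>1$ it uses many small ones.
In both ingredients, the cost of a transition is bounded below by studying paths that move in only one direction.

Section~\ref{sec:model} sets out the model.
Section~\ref{sec:qbf} shows how selection evaluates quantifiers, and Section~\ref{sec:example} gives an example.
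Section~\ref{sec:sim} transfers the construction to networks, Section~\ref{sec:main} proves the main result, and Section~\ref{sec:end} discusses its scope.

\subsection*{Relation to the literature}

The selection criterion is that of Kandori, Mailath and Rob (1993) and Young (1993).
Bergin and Lipman (1996) show that freely chosen, state-dependent mistakes can select anything.
Here the mistake model and the two types are fixed, and only the network and the placement of types vary.
Ellison (2000) gives general sufficient conditions for stochastic stability, Neary and Newton (2017) study selection with heterogeneous thresholds, and Newton (2021) extends P\k{e}ski's approach to heterogeneous behavioural rules.
General algorithms, such as that of Wicks and Greenwald (2005), work with the list of all states, which is exponentially long.

The closest hardness results that I know are of two kinds.
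First, finding a smallest set of players that tips a network is NP-hard (Chen, 2009; Como, Durand and Fagnani, 2022).
That problem concerns the cost of one transition.
Second, some questions about dynamics without mistakes are PSPACE-complete.
These results use games without complementarities (Fabrikant and Papadimitriou, 2008), a prescribed schedule of simultaneous revisions (Goles et al., 2016), or synchronous revision on a directed network (Chistikov et al., 2020).
None of those features is available here.

My starting point is Neary's (2026) use of one-directional processes to bound unrestricted ones.
Related arguments appear in Como, Durand and Fagnani (2022) and Arditti et al.\ (2024).
I also use the standard device of representing a variable and its negation separately, which Melliti et al.\ (2016) apply to monotone Boolean networks.

\section{Threshold games and one-directional paths}\label{sec:model}

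Each of $n$ players has two actions, $a<b$, and profiles are ordered componentwise.
Let $h_i(x)$ be player $i$'s payoff from $b$ minus her payoff from $a$, given $x_{-i}$.
All games below are supermodular, meaning that each $h_i$ is nondecreasing.
In a \emph{quota game}, the players are the vertices of a simple undirected graph and
\[
h_i(x)=\#\{\text{neighbours of $i$ who play $b$}\}-t_i
\]
for some real \emph{quota} $t_i$.
A \emph{threshold game} is the case $t_i=\gamma_i\deg(i)$ with $\gamma_i\in(0,1)$.
It arises when $i$ earns $\gamma_i$ from each neighbour with whom she coordinates on $a$, and $1-\gamma_i$ from each with whom she coordinates on $b$.

Fix $\theta\geq0$, and put $\varphi(\ell)=\ell^\theta$ for $\ell>0$ and $\varphi(\ell)=0$ for $\ell\leq0$.
The \emph{loss} from an action is the amount by which its payoff falls short of a best response.
In each period one player is drawn uniformly, and takes each action with probability proportional to $\varepsilon^{\varphi(\text{loss})}$.
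A profile is \emph{stochastically stable} if its stationary probability does not vanish as $\varepsilon\to0$.

A \emph{move} is a change of action by one player.
Its \emph{cost} is $\varphi$ of the loss from the new action.
It is a \emph{mistake} if this cost is positive, and \emph{free} otherwise.
The \emph{resistance} $r(x,y)$ is the least total cost of a path of moves from $x$ to $y$.
Following Neary (2026), \emph{contagion up} makes free upward moves until none remain, and \emph{contagion down} is its mirror image.
His Theorem~1 states that, when best responses are unique, running one and then the other reaches an equilibrium from any profile.

A \emph{cost function} $\rho$ on a finite set $Y$ assigns a value in $[0,\infty]$ to each ordered pair of distinct states, with every state reachable from every other at finite cost.
Its \emph{potential} $W_\rho(x)$ is the least cost of a spanning tree directed towards $x$, shifted so that $\min W_\rho=0$.
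A chain with transition probabilities of order $\varepsilon^{\rho(x,y)}$ has stationary probabilities of order $\varepsilon^{W_\rho(x)}$ (Freidlin and Wentzell, 1984, Chapter~6).
For a function $W$ and a set $A\subseteq Y$, write
\[
W(A)=\min_{x\in A}W(x),\qquad \Out(A)=\min_{x\in A,\ y\notin A}\bigl(W(x)+\rho(x,y)\bigr),
\]
with $W(\emptyset)=\infty$.
The following facts are standard.\footnote{The uniqueness in (iii) is the max-balancing property of Schneider and Schneider (1991).}

\begin{proposition}[Potentials]\label{prop:pot}
Let $\rho$ be a cost function on $Y$.
\begin{enumerate}
\item[(i)] If $\rho\geq c$ and $c'>0$, then $(\rho-c)/c'$ has potential $W_\rho/c'$.
\item[(ii)] Suppose that every state of $Y'\subseteq Y$ can be left only at positive cost, and that every other state has a zero-cost path into $Y'$. Then $W_\rho>0$ outside $Y'$. On $Y'$, it equals the potential of the least path costs between states of $Y'$.
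\item[(iii)] We have $W_\rho(y)\leq W_\rho(x)+\rho(x,y)$. Up to an additive constant, $W_\rho$ is the only function that is \emph{balanced}, in the sense that $\Out(A)=\Out(Y\setminus A)$ for every nonempty $A\subsetneq Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) holds because all spanning trees have the same number of edges.
Part (ii) is the reduction to recurrent classes in Young (1993, Appendix).
For (iii), consider the chain with transition probabilities $\varepsilon^{\rho(x,y)}/|Y|$.
The stationary probability of $y$ is at least the flow from $x$ to $y$, and the flow out of $A$ equals the flow into it.
Taking exponents gives the inequality and balance.
If $W'-W_\rho$ is not constant, let $A$ be the set on which it is smallest.
Replacing $W_\rho$ by $W'$ adds strictly less to $\Out(A)$ than to $\Out(Y\setminus A)$, so $W'$ is not balanced.
\end{proof}

With unique best responses, therefore, the stochastically stable profiles are the zeros of the potential of $r$ on the set of equilibria.

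Resistances are awkward because paths can change direction.
Let $u(x,y)$ be the least cost of a path of upward moves from $x$ to some profile weakly above $y$.
Define $d(x,y)$ symmetrically, using downward moves.

\begin{proposition}[One-directional costs]\label{prop:one}
We have $r\geq\max\{u,d\}$, and both $u$ and $d$ satisfy the triangle inequality.
\end{proposition}

\begin{proof}
Take a path $x^0,x^1,\ldots$ and a profile $z\geq x^0$.
After repetitions are deleted, the profiles $z\vee x^0\vee\cdots\vee x^j$ form an upward path from $z$.
Each of its moves is a move of the original path made against weakly higher actions, and so costs no more.
Taking $z=x^0$ gives $r\geq u$.
Taking $z$ to be the end of an earlier upward path gives the triangle inequality.
The argument for $d$ is symmetric.
\end{proof}

Call a cost function $\rho$ on the equilibria of a game \emph{admissible} if
\[
\max\{u,d\}\leq\rho\leq r.
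\]
The constructions below may alter resistances, but only within these bounds.

\section{Selection can evaluate quantifiers}\label{sec:qbf}

A \emph{circuit game} specifies each player's best response by a circuit of constants and two-input AND and OR gates.
The circuit reads the other players' actions, with $b$ as true.
Setting $h_i=\pm1$ according to its output gives a supermodular game with unique best responses, in which every mistake costs $1$.
The \emph{size} of the game is the number of players plus the number of gates.

\begin{theorem}[Evaluating quantifiers]\label{thm:qbf}
From a closed quantified Boolean formula one can construct, in polynomial time, a circuit game and two equilibria $e^0<e^1$ with the following property.
For every admissible $\rho$, the only zero of $W_\rho$ is $e^1$ if the formula is true, and $e^0$ if it is false.
\end{theorem}

The players are arranged in groups, called registers, which switch on and off at very different speeds.
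\emph{Literal} registers occasionally propose a value for a variable.
Slower \emph{verdict} registers record whether that proposal succeeds.

\begin{proof}
Write the formula as $Q_1z_1\cdots Q_kz_k\,\Phi$, with $\Phi$ in conjunctive normal form.
By adding a dummy variable, we may assume that $z_1$ occurs in the clause $z_1\vee\neg z_1$ and nowhere else.

\step{Step 1: Construction.}
Level $j\in\{1,\ldots,k\}$ has verdict registers $V_j^0,V_j^1$ and literal registers $L_j^0,L_j^1$.
List the registers in this order, starting with level $1$, and call earlier ones \emph{slower}.
Give them ranks $4k,\ldots,1$, from slowest to fastest.

Let $C_{k+1}$ be $\Phi$ with each literal ``$z_j=\sigma$'' read as ``$L_j^\sigma$ is on''.
For $j\leq k$, let $C_j$ say that both verdict registers of level $j$ are on if $Q_j=\forall$, and that at least one is on if $Q_j=\exists$.
The \emph{enabling condition} $F_v$ of $v=V_j^\sigma$ is that $L_j^\sigma$ is on and $C_{j+1}$ holds.
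For a literal register, $F_v$ always holds.
Put
\[
K=k+1,\qquad H=(k+2)(K+1),\qquad M=H+K+1,\qquad c=(4k+1)M,
\]
\[
\beta_v=c+M\operatorname{rank}(v),\qquad
\alpha_v=\begin{cases}\beta_v+K&\text{for a literal register,}\\ \beta_v-K-1&\text{for a verdict register.}\end{cases}
\]
Every $\alpha_v$ and $\beta_v$ lies in $[c,2c]$.
Also $\beta_v+H\leq2c$, and $\beta_v+H\leq\min\{\alpha_w,\beta_w\}$ whenever $w$ is slower than $v$.

Register $v$ has $4c$ \emph{members}, and is \emph{on} when at least $2c$ of them play $b$.
It also has $\alpha_v$ \emph{starters}, for whom $a$ is dominant, and $\beta_v$ \emph{keepers}, for whom $b$ is dominant.
A member's best response is $b$ exactly when
\begin{itemize}
\item all starters of $v$ play $b$ and $F_v$ holds, or
\item some keeper of $v$ plays $b$ and at least $2c$ other members of $v$ play $b$.
\end{itemize}
Conditions of the form ``at least $j$ of these players play $b$'' have monotone circuits of polynomial size, so this is a circuit game.
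In equilibrium, starters and keepers take their dominant actions and each register is unanimous.
The equilibria thus correspond to all on/off assignments to the registers.
Let $e^0$ have every register off, and let $e^1$ have only $V_1^0$ and $V_1^1$ on.

\step{Step 2: Costs.}
Fix an admissible $\rho$ and equilibria $x,y$. I claim the following.
\begin{enumerate}
\item[(a)] If $v$ is on at $x$ and off at $y$, then $\rho(x,y)\geq\beta_v$, with equality if no other register changes.
\item[(b)] If $v$ is off at $x$ and on at $y$, then $\rho(x,y)\geq\alpha_v$, with equality if no other register changes and $F_v$ holds at $x$. If $F_v$ fails at $x$, then $\rho(x,y)\geq2c$.
\end{enumerate}
For the upper bounds, let the keepers or starters err, let the members follow, and let the keepers or starters return.
On a downward path, no member of $v$ moves freely until all its keepers or $2c$ of its members have erred.
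This proves (a).

Now take an upward path with fewer than $2c$ mistakes.
If it turns a register on, one of the first $2c$ members to move does so freely.
At that moment all the register's starters have erred and its enabling condition holds.
Two registers would require at least $2c$ mistakes.
So at most one is turned on, and it was already enabled at $x$.
This proves (b).

\step{Step 3: Balance.}
Write $W=W_\rho$, and identify a partial assignment with the set of equilibria that extend it.
Fix $v$ and an assignment $s$ to the slower registers, and apply balance to the set $(s,\,v\text{ on})$.
A transition that changes a slower register, or turns $v$ on when it is not enabled, costs at least $\beta_v+H$.
Subtracting $\beta_v$ and using (a) and (b) gives
\begin{equation}\label{eq:bal}
\min\{W(s,v\text{ on}),H\}=\min\{W(s,v\text{ off},F_v)+\alpha_v-\beta_v,\,H\}.
\end{equation}
For a literal register this implies $W(s,v\text{ on})\geq\min\{W(s)+K,H\}$.
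If $W(s)+K<H$, it implies more precisely that
\begin{equation}\label{eq:lit}
W(s,v\text{ off})=W(s),\qquad W(s,v\text{ on})=W(s)+K.
\end{equation}

\step{Step 4: Induction over levels.}
A \emph{pattern} for level $j$ is any assignment $p$ to the literal registers of levels $1,\ldots,j-1$.
Let $(p,\sigma)$ extend it with $L_j^\sigma$ on and $L_j^{1-\sigma}$ off.
For level $k+1$, let $\val(p)$ be the truth value of $C_{k+1}$.
For level $j\leq k$, let $\val(p)$ be that of $Q_j\sigma\,\val(p,\sigma)$.
Put $H_j=j(K+1)$, so that $H_{k+1}+K<H$.

I claim that every assignment $s$ to the registers of levels $1,\ldots,j-1$, with pattern $p$, satisfies
\begin{equation}\label{eq:ind}
\begin{aligned}
W(s,\neg C_j)&\geq\min\{W(s)+1,H_j\}&&\text{if $\val(p)$ is true,}\\
W(s,C_j)&\geq\min\{W(s)+j,H_j\}&&\text{if $\val(p)$ is false.}
\end{aligned}
\end{equation}
For $j=k+1$ the sets on the left are empty.
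Suppose the claim holds for $j+1$, and fix $p$ and $v=V_j^\sigma$.
Let $t$ be an assignment with pattern $p$ to all registers slower than $L_j^0$.
Let $t'$ extend it with $L_j^\sigma$ on and $L_j^{1-\sigma}$ off.

Suppose first that $\val(p,\sigma)$ is true and $W(t)+K<H_{j+1}$.
Two applications of \eqref{eq:lit} give $W(t')=W(t)+K$.
The induction hypothesis gives $W(t',\neg C_{j+1})>W(t')$, so that $W(t',C_{j+1})=W(t')$.
Hence
\[
W(t,F_v)\leq W(t)+K.
\]
Suppose instead that $\val(p,\sigma)$ is false.
An equilibrium in $(t,F_v)$ either lies in $(t',C_{j+1})$ or has both literal registers of level $j$ on.
In the latter case its potential is at least $\min\{W(t)+2K,H\}$.
Since $j+1\leq K$, the two cases together give
\[
W(t,F_v)\geq\min\{W(t)+K+j+1,\,H_{j+1}\}.
\]

Now let $s$ be an assignment with pattern $p$ to the registers slower than $v$.
The set $(s,v\text{ off})$ is a union of one or two sets $t$ as above, so both conclusions hold with it in place of $t$.
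In the true case, either $W(s,v\text{ off})\geq H_{j+1}-K$, or \eqref{eq:bal} gives $W(s,v\text{ on})\leq W(s,v\text{ off})-1$.
In the false case we substitute directly into \eqref{eq:bal}.
The result is
\begin{equation}\label{eq:ver}
\begin{aligned}
W(s,v\text{ off})&\geq\min\{W(s)+1,H_j\}&&\text{if $\val(p,\sigma)$ is true,}\\
W(s,v\text{ on})&\geq\min\{W(s)+j,H_j\}&&\text{if $\val(p,\sigma)$ is false.}
\end{aligned}
\end{equation}
These bounds are preserved under unions, so they also hold when $s$ specifies only levels $1,\ldots,j-1$.
If $\val(p)$ is true and $C_j$ fails, some $V_j^\sigma$ is off although $\val(p,\sigma)$ is true.
If $\val(p)$ is false and $C_j$ holds, some $V_j^\sigma$ is on although $\val(p,\sigma)$ is false.
Thus \eqref{eq:ver} implies \eqref{eq:ind}.

\step{Step 5: The selected equilibrium.}
Let $W(x)=0$.
By Step~3 every literal register is off at $x$.
By \eqref{eq:ver}, $V_j^\sigma$ is on exactly when $\val(p,\sigma)$ is true for the all-off pattern $p$.
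For $j\geq2$ this value is false, because the clause $z_1\vee\neg z_1$ fails.
For $j=1$ it is the truth value of the formula.
\end{proof}

\section{An example}\label{sec:example}

Let $\Phi=(z_1\vee\neg z_2)\wedge(\neg z_1\vee z_2)$, which says that the two variables agree, and leave out the dummy variable.
Then $K=3$, and each literal register is on with probability of order $\varepsilon^3$.
Equation \eqref{eq:bal} says that the odds of a verdict register being on are of order $\varepsilon^{-4}$ times the probability that it is enabled while off.

Consider a spell during which $L_1^1$ is on and $L_1^0$ is off.
The register $V_2^1$ is enabled whenever $L_2^1$ is on, so its odds are of order $\varepsilon^{-1}$.
The register $V_2^0$ is enabled only when both literal registers of level $2$ are on, so its odds are of order $\varepsilon^2$.
For almost all of the spell, level $2$ therefore reports that $z_2=1$ succeeds and $z_2=0$ does not.

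For the true formula $\forall z_1\exists z_2\,\Phi$, one success is enough.
Each verdict register of level $1$ is then enabled with probability of order $\varepsilon^3$, and is on in the long run.
For the false formula $\exists z_1\forall z_2\,\Phi$, two successes are needed.
The probability falls to order $\varepsilon^5$, and both registers are off.
In either case all the other registers are off in the selected equilibrium.
The outcome is decided during spells that have vanishing long-run probability.

\section{From supermodular games to networks}\label{sec:sim}

I now turn a circuit game into a threshold game in three stages.
Each runs in polynomial time and multiplies the size by at most a constant.
Throughout, constants may depend on $\theta$ and the two thresholds, but not on the circuit game.

Call a circuit game \emph{simple} if each best response is a constant, a copy of another player, or the AND or OR of two other players, and each player is read by at most two others.

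\begin{proposition}[Small gates]\label{prop:gates}
Every circuit game $G$ extends to a simple game $G'$ whose equilibria correspond bijectively, and in the same order, to those of $G$.
Every cost function admissible for $G'$ is admissible for $G$.
\end{proposition}

\begin{proof}
Give each player her own circuit, make each gate a new player, and let each original player copy her circuit's output.
Distribute values through binary trees of copying players.
The new players form an acyclic system, so in equilibrium their actions are determined by, and nondecreasing in, those of the original players.
Any path in $G$ can be reproduced by updating the new players freely between moves.
Hence $r_{G'}\leq r_G$ on equilibria.

Assign to each original player $i$ herself, the gates of her circuit, and the copies that distribute her action or those gates' values.
Take an upward path in $G'$ from an equilibrium $x$, and let $J$ be the set of original players to whom some erring player is assigned.
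In $G$, raise the players of $J$ and run contagion up.
This reaches a profile $z$ with at most $|J|$ mistakes.

If $z_i=a$, nobody assigned to $i$ errs and $i$'s best response to $z$ is $a$.
By induction along the path, simultaneously for all such $i$, each player assigned to $i$ stays at or below the value she takes when the circuits are evaluated at $z$.
So the original players end weakly below $z$, which gives $u_G\leq u_{G'}$ on equilibria.
Symmetrically, $d_G\leq d_{G'}$.
\end{proof}

The second stage is the only one that needs $\theta\neq1$.
It represents every \emph{profile} of a simple game by an \emph{equilibrium} of a quota game.
Free moves become transitions of cost $\kappa_0$, and mistakes become transitions of cost $\kappa_1$.

\begin{proposition}[Undirected links]\label{prop:links}
Fix $\theta\neq1$ and an integer $q\geq2$.
There are constants $\kappa_1>\kappa_0>0$ with the following property.
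Every simple game $G$ can be converted into a quota game with bounded degrees and bounded quotas in $\mathbb Z\pm1/q$, whose equilibria $\hat x$ are indexed, in the same order, by the profiles $x$ of $G$.
For $x\neq y$,
\begin{equation}\label{eq:lower}
\max\{u,d\}(\hat x,\hat y)\geq\kappa_0+(\kappa_1-\kappa_0)\max\{u_G,d_G\}(x,y).
\end{equation}
If $x\to y$ is a move of cost $\tau\in\{0,1\}$ in $G$, then $r(\hat x,\hat y)\leq\kappa_\tau$.
\end{proposition}

Each player of $G$ becomes a clique of size $S$.
Tipping it through its members' own mistakes costs on the order of $S^{1+\theta}$.
When the right inputs are present, it can instead be tipped by about $S^2$ outside players, called sensors.
If $\theta>1$, the sensors make small mistakes, at a total cost of order $S^2$.
If $\theta<1$, they follow two or three hubs whose mistakes cost on the order of $S^{2\theta}$.
Either route is much cheaper than the direct one.

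\begin{proof}
Call the players of $G$ \emph{nodes}, and let $S$ be a sufficiently large multiple of $16$.

\step{Step 1: Construction.}
For each node $v$, create a clique $K_v$ of $S$ \emph{members}.
Give $v$ an \emph{up-trigger of type $0$} for each minimal set $I$ of nodes whose playing $b$ makes $b$ her best response.
Give her also one \emph{up-trigger of type $1$}, with $I=\emptyset$.
The nodes in $I$ are the trigger's \emph{inputs}; note that $|I|\leq2$ and $v\notin I$.

A trigger of type $\tau$ has $S^2$ \emph{sensors}, with $S$ owned by each member of $K_v$.
It also has $2+\tau$ \emph{hubs} if $\theta<1$, and none if $\theta>1$.
Each sensor is linked to its owner, to the trigger's hubs, and to every member of $K_w$ for $w\in I$.
The quotas in an up-trigger are as follows.
\[
\begin{array}{c|cc}
&\text{sensor}&\text{hub}\\ \hline
\theta<1&S|I|+2+\tau-1/q&\Lambda:=2S^2+1/q\\
\theta>1&S|I|+1+\tau+1/q&
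\end{array}
\]
\emph{Down-triggers} are defined by exchanging $a$ and $b$.
In particular, a player in a down-trigger has quota equal to her degree minus the quota in the table.
A trigger is \emph{at rest} when all its players choose $a$ (for an up-trigger) or $b$ (for a down-trigger).

A member's quota is the number of her neighbours in down-triggers, plus a further amount.
This amount is $t:=S/2-1+1/q$ for half the members of each clique, and $S-1-t=S/2-1/q$ for the other half.
The construction is thus symmetric under exchanging $a$ and $b$.
Degrees and quotas are bounded because $G$ is simple.

The rest action is dominant for hubs, and is a sensor's best response whenever its hubs, if any, are at rest.
With all triggers at rest, a member prefers $b$ exactly when at least $S/2$ others in her clique play $b$.
So the equilibria are the profiles $\hat x$ in which all triggers are at rest and each $K_v$ unanimously plays $x_v$.

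\step{Step 2: Upper bounds.}
By symmetry, consider an upward move of node $v$ that costs $\tau$ in $G$.
Then $v$ has an up-trigger of type $\tau$ whose inputs all play $b$.

If $\theta<1$, raise its hubs, at cost
\[
\kappa_\tau:=(2+\tau)\Lambda^\theta.
\]
Its sensors and then the members of $K_v$ follow freely.

If $\theta>1$, put $\lambda_\tau=(1+\tau+1/q)^\theta$ and
\[
\psi_\tau(s)=\min_{m\in\{0,1,2,\ldots\}}\{m\lambda_\tau+\varphi(s-m)\},\qquad
\kappa_\tau:=\sum_{j=0}^{S/2-1}\psi_\tau(t-j).
\]
Raise the $S/2$ members with the lower quota in turn, preceding each by the minimising number of her sensors, which is at most $S$.
This costs $\kappa_\tau$, and the other members follow freely.
For large $S$ the minimum defining $\psi_1(t)$ requires $m\geq1$, so $\kappa_0<\kappa_1$.

In both cases the trigger then returns to rest freely.

\step{Step 3: Charging the cost of an upward path.}
Take any upward path from $\hat x$.
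Say that $v$ is \emph{on} once at least $S/2$ members of $K_v$ play $b$.
The order in which nodes turn on defines an upward path in $G$.

Call a sensor \emph{blocked} if it is raised while one of its inputs is off.
Its loss is then at least $S/4$.
Charge one third of its cost to its owner and one third to each input that is off.
Charge the cost of any other sensor to its owner.
A member's \emph{account} is the cost of her own move plus these charges.
The charge to a node consists of her members' accounts, the costs of her hubs, and her shares as an input.
Total charges do not exceed the cost of the path.

Fix a node $v$ that turns on, and consider only moves up to and including that moment.
Let $\tau$ be the cost of her move in $G$.
I show that she is charged at least $\kappa_\tau$.
Let $R$ be the number of raised sensors that have $v$ as an input.
They contribute at least $R\varphi(S/4)/3$.
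A member of $K_v$ who moves after $j$ other members and $m$ of her own sensors has loss at least
\begin{equation}\label{eq:loss}
t-j-R-m.
\end{equation}
Call an up-trigger of $v$ \emph{live} if all its inputs are on before $v$ is.
Every raised sensor of another up-trigger of $v$ is blocked.
If $\tau=1$, only the trigger of type $1$ is live.

\step{Step 4: The case $\theta>1$.}
Take $S$ large enough that $\varphi(S/4)/3\geq\lambda_1S/2$.
Every sensor of $v$ raised before its owner contributes at least $\lambda_\tau$ to her account.
By \eqref{eq:loss}, the account of the member who moves after $j$ others is at least
\[
m\lambda_\tau+\varphi(t-j-R-m)\geq\psi_\tau(t-j)-R\lambda_\tau.
\]
Summing over $j<S/2$ and adding $R\varphi(S/4)/3$ gives at least $\kappa_\tau$.

\step{Step 5: The case $\theta<1$.}
We may suppose that the charge to $v$ is below $\kappa_1$.
Since $\kappa_1=o(S^{1+\theta})$, this forces $R\leq S/8$ for large $S$.

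Stop the path when all hubs of some live trigger have been raised, or when $v$ turns on, whichever comes first.
Until then, every sensor of $v$ raised before its owner is blocked or has loss at least $1-1/q$.
It therefore contributes at least $1/3$ to her account.
For $j<S/4$, \eqref{eq:loss} shows that the member's loss plus $m$ is at least $S/8$.
Her account is thus at least $(S/16)^\theta/3$.
As $S/4$ such accounts would exceed $\kappa_1$, fewer than $S/4$ members move before the stop.
So the stop is caused by the hubs of a live trigger, of some type $\tau'\geq\tau$.

Let $m^*\leq S^2$ be the number of this trigger's sensors raised before the stop.
Its hubs cost at least
\[
(2+\tau')(\Lambda-m^*)^\theta\geq\kappa_{\tau'}-3\Lambda^{\theta-1}m^*.
\]
The members' accounts make up the difference.
If an owner has not moved, each of her raised sensors contributes at least $1/3\geq3\Lambda^{\theta-1}$.
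If she has moved, her account is at least $(S/16)^\theta/3\geq3S\Lambda^{\theta-1}$, which covers all $S$ of her sensors in the trigger.
Both inequalities hold for large $S$, since $\Lambda^{\theta-1}\leq S^{2\theta-2}$ and $\theta<1$.
The charge is therefore at least $\kappa_{\tau'}\geq\kappa_\tau$.

\step{Step 6: Summing the charges.}
If $y\not\leq x$, an upward path from $\hat x$ to a profile above $\hat y$ turns on at least one node.
At least $u_G(x,y)$ of the corresponding moves in $G$ are mistakes.
Hence $u(\hat x,\hat y)\geq\kappa_0+(\kappa_1-\kappa_0)u_G(x,y)$.
The symmetric bound holds for $d$ if $y\not\geq x$.
Since $u_G(x,y)=0$ when $y\leq x$, and $d_G(x,y)=0$ when $y\geq x$, this proves \eqref{eq:lower}.
\end{proof}

The last stage produces the required quotas from two types of player.
It attaches the network to two large groups, one settled on each action.
This is where the types must disagree about risk dominance.

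\begin{proposition}[Two types]\label{prop:types}
Fix $\theta\geq0$ and rationals $0<\gamma_B<\frac12<\gamma_A<1$, and let $q$ be the denominator of $\gamma_B$ in lowest terms.
Consider quota games whose degrees and quotas are bounded in absolute value by a fixed constant, with quotas in $\mathbb Z\pm1/q$.
Each extends to a connected threshold game of bounded degree, with thresholds in $\{\gamma_A,\gamma_B\}$ and unique best responses.
For some $\rho$ admissible for the quota game, the stochastically stable profiles of the extension are the zeros of $W_\rho$, with each added player taking a prescribed action.
\end{proposition}

\begin{proof}
Call the quota game the \emph{core}.
Let $\bar\ell$ bound all its losses, and let $B$ be its number of players times $\varphi(\bar\ell)$.
All core resistances are at most $B$.

\step{Step 1: Construction.}
Give each core player $i$ threshold $\gamma_B$.
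Choose a bounded total degree $D_i$ such that $\gamma_BD_i-t_i$ is a positive integer smaller than $D_i-\deg(i)$.
Link her to that many private \emph{$b$-ports}, and to enough private \emph{$a$-ports} to bring her degree to $D_i$.
When the ports play the actions in their names, $h_i$ is the same as in the core.

For every $\nu\geq3$ and all sufficiently large even $Z$, one can construct in polynomial time a $\nu$-regular graph on $Z$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt\nu$ (Alon, 2021).
If $n_i(T)$ counts the neighbours of $i$ in a vertex set $T$, the eigenvalue bound gives
\begin{equation}\label{eq:mix}
\sum_i\bigl(n_i(T)-\nu|T|/Z\bigr)^2\leq9\nu|T|.
\end{equation}
Take two copies, $E_A$ and $E_B$.
Link each $a$-port to $\nu$ vertices of $E_A$ and each $b$-port to $\nu$ vertices of $E_B$, using no vertex twice.
Give $E_A$ and the $a$-ports threshold $\gamma_A$, and give $E_B$ and the $b$-ports threshold $\gamma_B$.

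Here $\nu\geq5\bar\ell$ is a large constant, congruent to $1$ modulo the denominators of both thresholds.
These denominators are at least $3$, and added players have degree $\nu$ or $\nu+1$, so nobody is ever indifferent.
Having fixed $\nu$, take $Z$ to be a large constant multiple of the number of core players, divisible by $8$.

Call an equilibrium \emph{anchored} if all of $E_A$ plays $a$ and all of $E_B$ plays $b$.
The ports then play their named actions, so anchored equilibria correspond exactly to core equilibria.
Let $\rho$ be the resistance of the extension, restricted to anchored equilibria.

\step{Step 2: $\rho$ is admissible.}
Core paths remain available, so $\rho$ is at most the core resistance.
For the lower bound, take an upward path of cost at most $B$ from an anchored equilibrium.
Let $T$ be the set of vertices of $E_A$ raised so far.
While $|T|\leq Z/8$, \eqref{eq:mix} shows that at most $576|T|/\nu\leq|T|/2$ vertices have more than $\nu/4$ neighbours in $T$.
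Every other vertex of $T$ moved with loss at least $\nu/5$.
The moves in $E_A$ thus cost at least $\varphi(\nu/5)|T|/2$.
As $Z>16B$, the set $T$ never reaches size $Z/8$.

A raised port either has loss at least $\nu/5$ or has at least two neighbours in $T$, which it shares with no other port.
So the moves outside the core cost at least $\varphi(\nu/5)$ per raised port.
Delete these moves.
Each raised port affects the cost of at most one core move, and that move now costs at most $\varphi(\bar\ell)\leq\varphi(\nu/5)$.
We obtain an upward core path of no greater cost.
Downward paths are treated symmetrically, and Proposition~\ref{prop:one} gives admissibility.

\step{Step 3: Unanchored equilibria are rare.}
Let $W$ be the potential on all equilibria of the extension.
Fix $\delta>0$ with $1/\delta$ an integer, and list $E_A$ in any order.
Apply \eqref{eq:mix} to the initial segments of lengths $\lfloor j\delta Z\rfloor$.
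For large $\nu$, it follows that the vertex in position $sZ$ has between $(s-3\delta)\nu$ and $(s+3\delta)\nu$ earlier neighbours, with at most $\delta Z$ exceptions.
Put $J(\gamma)=\gamma^{1+\theta}/(1+\theta)=\int_0^\gamma(\gamma-s)^\theta\,ds$.
Below, $o(1)$ denotes a term that can be made arbitrarily small, uniformly in $Z$, by taking $\delta$ small and then $\nu$ large.

Suppose that in some equilibrium a nonempty set $T\subseteq E_A$ plays $b$, and the rest of $E_A$ plays $a$.
Every $i\in T$ has $n_i(T)\geq\gamma_A\nu-1$, so \eqref{eq:mix} gives $|T|\geq(\gamma_A-o(1))Z$.
Listing vertices in the order in which they are raised, and using Proposition~\ref{prop:one}, we see that reaching this equilibrium from one in which all of $E_A$ plays $a$ costs at least
\[
(J(\gamma_A)-o(1))\,\nu^\theta Z.
\]
Conversely, from any profile we can go through $E_A$ in a fixed order, lowering each vertex that plays $b$.
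This costs at most
\[
(J(1-\gamma_A)+o(1))\,\nu^\theta Z.
\]
Contagion down and up then reach an equilibrium freely, with all of $E_A$ still playing $a$.

Since $\gamma_A>\frac12$, the first bound exceeds the second by at least $\eta Z$ for some constant $\eta>0$.
By balance, $W\geq\eta Z$ at every equilibrium in which some vertex of $E_A$ plays $b$.
The same reasoning applies to $E_B$.
Thus, for a suitable $\eta$, unanchored equilibria have $W\geq\eta Z$, and reaching one from an anchored equilibrium costs at least $\eta Z$.

\step{Step 4: Restricting the potential.}
Take $\eta Z>2B$.
The zeros of $W$ are anchored, so $W\leq B$ on all anchored equilibria by Proposition~\ref{prop:pot}(iii).
For a nonempty proper subset of the anchored equilibria, both sides of the balance equation are then at most $2B$.
By Step~3, both are attained at pairs of anchored equilibria.
The restriction of $W$ is therefore balanced for $\rho$ and has minimum zero, so it equals $W_\rho$.
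\end{proof}

\begin{theorem}[Simulation]\label{thm:sim}
Fix $\theta\geq0$ with $\theta\neq1$, and rationals $0<\gamma_B<\frac12<\gamma_A<1$.
From any circuit game $G$ one can construct, in polynomial time, a connected threshold game of linear size and bounded degree, with thresholds in $\{\gamma_A,\gamma_B\}$ and unique best responses.
The equilibria of $G$ embed in its equilibria by an order-preserving map computable in polynomial time.
Its stochastically stable profiles are the images of the zeros of $W_\rho$, for some $\rho$ admissible for $G$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gates}, we may assume that $G$ is simple.
Apply Propositions~\ref{prop:links} and~\ref{prop:types}.
The stochastically stable profiles correspond to the zeros of $W_{\hat\rho}$, for some $\hat\rho$ admissible for the quota game.
On the profiles of $G$, define
\[
\rho'(x,y)=\frac{\hat\rho(\hat x,\hat y)-\kappa_0}{\kappa_1-\kappa_0}.
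\]
By Proposition~\ref{prop:links}, $\rho'\geq\max\{u_G,d_G\}$, and on single moves $\rho'$ is at most their cost in $G$.
By Proposition~\ref{prop:pot}(i), its potential has the same zeros as $W_{\hat\rho}$.

Under $\rho'$, leaving an equilibrium of $G$ costs at least $1$, and contagion gives a zero-cost path from every profile to an equilibrium.
So Proposition~\ref{prop:pot}(ii) lets us replace $\rho'$ by its least path costs $\rho$ between equilibria.
We have $\rho\leq r_G$, and the triangle inequalities give $\rho\geq\max\{u_G,d_G\}$.
\end{proof}

\section{The boundary of tractability}\label{sec:main}

Part (i) of the next theorem records the known cases, and part (ii) is the main result.

\begin{theorem}[Dichotomy]\label{thm:main}
Fix $\theta\geq0$ and a finite set $\Gamma\subset(0,1)$ of rationals.
Consider threshold games with all thresholds in $\Gamma$.
\begin{enumerate}
\item[(i)] If $\theta=1$, or $\Gamma\subset(0,\frac12]$, or $\Gamma\subset[\frac12,1)$, then a stochastically stable equilibrium can be found in polynomial time.
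\item[(ii)] Otherwise, there are constants $\Delta$ and $\delta>0$ such that it is PSPACE-hard to decide which of two given equilibria $e^0<e^1$ is stochastically stable.
This holds even if one of them is the only stochastically stable profile, they differ for at least $\delta n$ players, best responses are unique, and the network is connected with degree at most $\Delta$.
\item[(iii)] If $\theta$ is rational, deciding whether a given profile is stochastically stable is in PSPACE. In case (ii) it is therefore PSPACE-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\theta=1$, the stochastically stable profiles maximise the number of links between $b$-players minus the sum of the $b$-players' quotas (Blume, 1993).
This is a minimum-cut problem (Picard and Ratliff, 1975).

If $\Gamma\subset(0,\frac12]$, the all-$b$ profile is stochastically stable, as in P\k{e}ski (2010).
Here is a short proof for the present model.
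Let $\mu$ be the stationary distribution, and let $\bar x$ be $x$ with the actions exchanged.
Exchanging actions gives the chain with the higher thresholds $1-\gamma_i$, so monotone coupling yields $\mu\{y\geq\bar x\}\geq\mu\{y\leq x\}$.
For an irreducible monotone chain whose jumps all go up or down, increasing events are positively correlated under the stationary distribution (Harris, 1977).
So the all-$b$ profile has probability at least $\mu\{y\geq x\}\,\mu\{y\geq\bar x\}\geq\mu(x)^2$ for every $x$, and hence at least $4^{-n}$.
The remaining case is symmetric.

(ii) Here $\theta\neq1$ and $\Gamma$ contains some $\gamma_B<\frac12<\gamma_A$.
Deciding a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer, 1973).
Construct the game of Theorem~\ref{thm:qbf}, and add as many new players as its size, each copying a member of $V_1^1$.
Nobody reads these players, so (a) and (b) in that proof, and hence its conclusion, are unaffected.
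Now apply Theorem~\ref{thm:sim}.
The result has linear size, and each copying player is represented by a clique on which the two candidates differ.

(iii) Positive losses take polynomially many rational values $\ell_0,\ell_1,\ldots$.
Give a move with loss $\ell_j$ the weight $\xi^{2^{nj}}$, for an indeterminate $\xi$, and give free moves weight $1$.
By the matrix-tree theorem, the total weight of the trees directed towards $x$ is a determinant over $\mathbb Z[\xi]$.
Its exponents, written in base $2^n$, record how many moves of each loss a tree uses.
The matrix has exponential size, and such determinants can be computed in space polylogarithmic in that size (Borodin, Cook and Pippenger, 1983).
So the tree costs at every root can be enumerated in polynomial space.
For rational $\theta$, comparing two sums $\sum_jm_j\ell_j^\theta$ is an existential sentence over the reals of polynomial length, which is decidable in polynomial space (Canny, 1988).
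\end{proof}

The hard instances have a unique zero of the potential.
By the tree formula, part (ii) therefore depends only on the exponential rates of the mistake probabilities.
In particular, it covers probit choice.

\begin{corollary}[No short characterisation]
In case (ii), suppose stochastic stability is equivalent to a polynomial-time test preceded by a fixed number of quantifiers over sets of players, profiles, or other objects of polynomial size.
Then PSPACE equals the polynomial hierarchy.
If existential quantifiers suffice, then $\mathrm{PSPACE}=\mathrm{NP}$.
\end{corollary}

\begin{proof}
Such a test places a PSPACE-hard problem in the polynomial hierarchy, or in NP, respectively.
\end{proof}

\section{Conclusion}\label{sec:end}

Among mistake models with costs $\ell^\theta$, potential maximisation and agreement on risk dominance mark the limits of tractable selection in the threshold model, unless $\mathrm{P}=\mathrm{PSPACE}$.
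Outside these cases, two types of player on a sparse undirected network can encode any polynomial-space computation.

This is a worst-case statement, and the degree bound that the proof provides is large.
It leaves room for selection theorems on particular families of networks, such as trees or planar graphs.
It also leaves open whether the same dichotomy holds for cost functions that are not powers of the loss.

\end{document}
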